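# A short proof of the likelihood ratio limit for misspecified Cox models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust likelihood confidence intervals (CIs) for the Cox model rest on a theorem of Shao and Guo (2025): under misspecification, the likelihood ratio statistic has a weighted chi-square limit whose weights can be estimated consistently. Their proof follows the usual pattern of expanding the unconstrained and the constrained fit and subtracting the results.

In this article we prove the theorem without analyzing the constrained fit. One Taylor expansion, on the ellipsoid that just touches the null hypothesis, gives a deterministic comparison between the likelihood ratio statistic and a Wald form. The only probabilistic inputs are the asymptotic normality of the estimator and the consistency of the observed information and of the sandwich matrix, all of which the original proof takes from Lin and Wei (1989). An appendix proves these inputs as well, for independent and identically distributed data with bounded covariates and positive definite limiting information.

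## 1 Introduction

When the Cox model¹ is only a working model, inference is usually based on the sandwich variance of Lin and Wei² (1989). The resulting Wald CI can behave badly when events are scarce. Using the HPTN 084 HIV prevention trial, Shao and Guo³ (2025) showed that its upper limit can rise as infections are deleted from the experimental arm. They proposed inverting the likelihood ratio test instead, and proved that its null distribution is asymptotically a weighted sum of chi-square variables.

Limits of this form were found for parametric models by Foutz and Srivastava⁴ (1977) and Kent⁵ (1982), and for the Cox model under complex sampling by Lumley and Scott⁶ (2013). Shao and Guo expand the log partial likelihood at two maximizers and substitute a linear representation for each. They then combine the two quadratic forms by block inversion and reduce the eigenvalue problem to the dimension of the tested parameter.

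The shorter general arguments known to us also have to locate the constrained maximizer. The interpretation of the statistic as a squared distance, due to Chernoff⁷ (1954) and presented by van der Vaart⁸ (1998, Chapter 16), uses the consistency of that maximizer. Differentiating the profile likelihood, as in Patefield⁹ (1977), requires control of a path of such maximizers. The finite-sample expansion of Andresen and Spokoiny¹⁰ (2014) starts from a neighborhood containing both fits. For concave criteria, both fits can be located with the convexity and argmin lemmas of Hjort and Pollard¹¹ (1993).

In this article we remove that step. We grow an ellipsoid around the estimator until it touches the null hypothesis. The point of contact bounds the likelihood ratio statistic from above, and concavity bounds it from below. We need neither the existence, the consistency nor an expansion of the constrained estimator. We also need no block inversion and no linear representation of either estimator beyond asymptotic normality of the unconstrained one.

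The asymptotic equivalence of likelihood ratio and Wald statistics is classical. Carrying a bound outward from a sphere by convexity is the device in Lemma 2 of Hjort and Pollard. Deterministic bounds in terms of the relative error of the Hessian were given by Kuchibhotla¹² (2018) for estimators, including the Cox estimator. What we add is the use of the touching ellipsoid, on which these ideas bound the test statistic directly. The whole argument is in Section 3.

## 2 Notation and the asymptotic results of Lin and Wei (1989)

Let $(X_i,\delta_i,Z_i)$, $i=1,\ldots,n$, be independent and identically distributed (iid) copies of $(X,\delta,Z)$. Here $X$ is the follow-up time, $\delta$ is the failure indicator, and $Z(t)$ is a jointly measurable $p$-dimensional covariate process. The working hazard $\lambda_0(t)\exp\{\beta^TZ(t)\}$ need not be correct. We write $|\cdot|$ for the Euclidean or operator norm, and $a^{\otimes0}=1$, $a^{\otimes1}=a$, $a^{\otimes2}=aa^T$.

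Put $Y_i(t)=I\{X_i\ge t\}$, $R_i=\{j:X_j\ge X_i\}$ and $\tilde F(t)=P(X\le t,\delta=1)$. For $r=0,1,2$, let
$$S^{(r)}(\beta,t)=n^{-1}\sum_{i}Y_i(t)e^{\beta^TZ_i(t)}Z_i(t)^{\otimes r},\qquad s^{(r)}(\beta,t)=E\,S^{(r)}(\beta,t),$$
and set $\bar Z=S^{(1)}/S^{(0)}$ and $\bar z=s^{(1)}/s^{(0)}$. Thus $\bar Z$ is the mean of the covariates under the probabilities
$$\pi_i(\beta,t)=\frac{Y_i(t)e^{\beta^TZ_i(t)}}{nS^{(0)}(\beta,t)}.$$

The log partial likelihood is
$$l(\beta)=\sum_i\delta_i\Big[\beta^TZ_i(X_i)-\log\sum_{j\in R_i}e^{\beta^TZ_j(X_i)}\Big].\tag{1}$$
Its gradient is $U(\beta)=\sum_i\delta_i\{Z_i(X_i)-\bar Z(\beta,X_i)\}$ and its Hessian is $-n\hat A(\beta)$, where
$$\hat A(\beta)=n^{-1}\sum_i\delta_i\Big\{\frac{S^{(2)}}{S^{(0)}}-\bar Z^{\otimes2}\Big\}(\beta,X_i).\tag{2}$$
Each matrix in braces is a covariance matrix, so $l$ is concave.

The target $\beta^*$ is a solution of
$$E\big[\delta\{Z(X)-\bar z(\beta,X)\}\big]=0.\tag{3}$$
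Like Shao and Guo, we assume throughout that it exists and that
$$A=\int\Big\{\frac{s^{(2)}}{s^{(0)}}-\bar z^{\otimes2}\Big\}(\beta^*,t)\,d\tilde F(t)$$
is positive definite. The population and sample score residuals are
$$w_i=\delta_i\{Z_i(X_i)-\bar z(\beta^*,X_i)\}-\int\frac{Y_i(t)e^{\beta^{*T}Z_i(t)}}{s^{(0)}(\beta^*,t)}\{Z_i(t)-\bar z(\beta^*,t)\}\,d\tilde F(t),$$
$$W_i(\beta)=\delta_i\{Z_i(X_i)-\bar Z(\beta,X_i)\}-\sum_j\delta_j\pi_i(\beta,X_j)\{Z_i(X_j)-\bar Z(\beta,X_j)\}.$$
Let $B=Ew_1^{\otimes2}$ and $V=A^{-1}BA^{-1}$. Their sample versions are $\hat B(\beta)=n^{-1}\sum_iW_i(\beta)^{\otimes2}$ and $\hat V(\beta)=\hat A^{-1}(\beta)\hat B(\beta)\hat A^{-1}(\beta)$.

We use three facts, each of which Shao and Guo take from Lin and Wei.

**(a)** With probability tending to one, $l$ has a maximizer $\hat\beta$, and $n^{1/2}(\hat\beta-\beta^*)\to N(0,V)$ in distribution.

**(b)** The observed information is consistent near $\beta^*$: if $r_n\to0$, then $\sup_{|\beta-\beta^*|\le r_n}|\hat A(\beta)-A|\to0$ in probability.

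**(c)** $\hat V(\hat\beta)\to V$ in probability.

*Theorem 1 (after Lin and Wei).* If $|Z(t)|\le K$ for a constant $K$ and all $t$, then (a), (b) and (c) hold.

The Appendix proves Theorem 1 in this form. Boundedness is used only there, so Sections 3 and 4 apply under any regularity conditions that give (a)–(c).

## 3 Limiting distribution of the likelihood ratio test statistic

Assume (a)–(c), and work on the event that $\hat\beta$ exists. Write $\beta=(\varphi,\eta)$, where the parameter of interest $\varphi$ consists of the first $k$ coordinates, $1\le k\le p$. Let $H=\{\beta:\varphi=\varphi^*\}$, and define
$$D(\beta)=2\{l(\hat\beta)-l(\beta)\},\qquad q(\beta)=n(\beta-\hat\beta)^TA(\beta-\hat\beta).$$
The likelihood ratio statistic is $2\Delta=\inf_HD$. We compare it with $Q=\min_Hq$.

The ellipsoid $\mathcal E=\{\beta:q(\beta)\le Q\}$ is centered at $\hat\beta$ and just touches $H$. Put
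$$\epsilon=\max_{\beta\in\mathcal E}\big|A^{-1/2}\hat A(\beta)A^{-1/2}-I\big|.$$
Because $U(\hat\beta)=0$, Taylor's theorem gives $D(\beta)=n(\beta-\hat\beta)^T\hat A(\tilde\beta)(\beta-\hat\beta)$ for some $\tilde\beta$ between $\hat\beta$ and $\beta$. Therefore
$$(1-\epsilon)Q\le D(\beta)\le(1+\epsilon)Q\qquad\text{whenever }q(\beta)=Q.\tag{4}$$

Some point of $H$ has $q=Q$, so $2\Delta\le(1+\epsilon)Q$. Every $\beta\in H$ has $q(\beta)\ge Q$, so the segment from $\hat\beta$ to $\beta$ contains a point $\beta'$ with $q(\beta')=Q$. A concave function cannot increase along a ray leaving its maximizer, and hence $D(\beta)\ge D(\beta')\ge(1-\epsilon)Q$. Together these bounds give
$$|2\Delta-Q|\le\epsilon Q.\tag{5}$$

It remains to identify $Q$. Let $C=(A^{-1})_{11}$, where the subscript denotes the leading $k\times k$ block, and let $d=n^{1/2}(\hat\varphi-\varphi^*)$. Then $Q$ is the minimum of $h^TAh$ over vectors $h$ with first block $d$. The vector $h_0=A^{-1}\binom{C^{-1}d}{0}$ has first block $d$, and $h_0^TAg=0$ for every $g$ with first block zero. So $h_0$ is the minimizer, and
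$$Q=d^TC^{-1}d=|C^{-1/2}d|^2.\tag{6}$$

By (a), $C^{-1/2}d$ converges to a centered normal vector with covariance $C^{-1/2}V_{11}C^{-1/2}$. In an orthonormal eigenbasis of this matrix, the squared length of that vector is $\sum_j\gamma_j\chi_j^2(1)$, where the $\gamma_j$ are the eigenvalues. They are also the eigenvalues of the similar matrix $V_{11}C^{-1}$.

In particular $Q=O_p(1)$, so all of $\mathcal E$ lies within $O_p(n^{-1/2})$ of $\beta^*$. Then (b) with $r_n=n^{-1/4}$ gives $\epsilon=o_p(1)$, and (5) gives $2\Delta=Q+o_p(1)$.

Finally, $\hat C=\{\hat A^{-1}(\hat\beta)\}_{11}$ and $\hat V_{11}(\hat\beta)$ are consistent by (a)–(c). The ordered eigenvalues of the symmetric matrix $\hat C^{-1/2}\hat V_{11}(\hat\beta)\hat C^{-1/2}$ depend continuously on them. We have proved the following.

*Theorem 2 (Shao and Guo).* Suppose that (a)–(c) hold, as they do when the covariates are bounded. Then
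$$2\Delta\ \longrightarrow\ \sum_{j=1}^k\gamma_j\chi_j^2(1)\qquad\text{in distribution},$$
where the $\chi_j^2(1)$ are independent chi-square variables on one degree of freedom and the $\gamma_j$ are the eigenvalues of $V_{11}\{(A^{-1})_{11}\}^{-1}$. This matrix and its ordered eigenvalues are consistently estimated by $\hat V_{11}(\hat\beta)[\{\hat A^{-1}(\hat\beta)\}_{11}]^{-1}$ and its ordered eigenvalues.

## 4 Likelihood confidence intervals

Suppose in addition that $k=1$ and $V_{11}>0$. Let $2\Delta(\varphi_0)$ be the infimum of $D$ over $\{\varphi=\varphi_0\}$. Shao and Guo invert the signed statistic
$$r(\varphi_0)=\operatorname{sign}(\hat\varphi-\varphi_0)\big\{2\Delta(\varphi_0)\,\hat C/\hat V_{11}(\hat\beta)\big\}^{1/2}.$$
The limit of its square does not by itself determine the two tail probabilities. However, (5) and (6) also give the signed limit:
$$r(\varphi^*)=\{1+o_p(1)\}\,d/V_{11}^{1/2}\ \longrightarrow\ N(0,1).$$

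The function $\Delta(\varphi_0)$ is convex, being a partial infimum of a convex function. It is nonnegative and vanishes at $\hat\varphi$, so $r$ is nonincreasing. If $z$ is the $1-\alpha/2$ standard normal quantile, then $\{\varphi_0:|r(\varphi_0)|\le z\}$ is therefore an interval, and it misses $\varphi^*$ on each side with probability tending to $\alpha/2$.

## 5 Discussion

We have obtained Theorem 2 from a subset of the inputs of the original proof. The argument covers any number of tested and nuisance parameters, time-dependent covariates, and singular $V_{11}$.

Inequality (5) holds for every data set on which $\hat\beta$ exists. When events are few, $\epsilon$ need not be small, so there is no conflict with the differences between Wald and likelihood CIs that Shao and Guo report.

The inequality uses only smoothness and concavity, which are preserved by stratification and by positive sampling or propensity score weights. Section 3 therefore applies to these models whenever the analogues of (a)–(c) have been established for the design. We do not establish those analogues here.

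## Appendix: Proof of Theorem 1

This appendix proves the results that Shao and Guo cite. The link between score residuals and case deletion is known from Cain and Lange¹³ (1984) and Reid and Crépeau¹⁴ (1985). We combine it with the inequality of Efron and Stein¹⁵ (1981), in the form given by Boucheron, Lugosi and Massart¹⁶ (2013, Theorem 3.1), applied to each coordinate. If $T$ is a square-integrable function of $n$ independent observations, and each $T_{-i}$ is a square-integrable function of all but the $i$th, then
$$E|T-ET|^2\le\sum_iE|T-T_{-i}|^2.\tag{7}$$

We omit the argument $\beta$ when it equals $\beta^*$. The letter $c$ denotes positive constants that depend only on $K$, $\beta^*$ and $p$.

### A.1 Two counting bounds

Let $m_i$ be the size of $R_i$, and let $G_i=1+\sum_jY_i(X_j)/m_j$. For $|\beta-\beta^*|\le1$ we have $\pi_i(\beta,X_j)\le cY_i(X_j)/m_j$. Also $\nabla\pi_i=\pi_i(Z_i-\bar Z)$, and $\nabla\bar Z$ is bounded. Hence
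$$|W_i(\beta)|+|\nabla W_i(\beta)|\le cG_i.\tag{8}$$

For every sample, with or without ties,
$$\sum_i m_i^{-1}\le1+\log n,\qquad\sum_i(G_i-1)^3\le6n.\tag{9}$$
The first bound holds because the $j$th largest follow-up time has at least $j$ subjects at risk. For the second, expand the cube and order its three indices by follow-up time. The sum is then at most
$$6\sum_j\frac1{m_j}\sum_{u\in R_j}\frac1{m_u}\sum_{v\in R_u}\frac1{m_v}\sum_{i\in R_v}1=6n.$$

By exchangeability, $EG_1^3\le c$, so $G_1^2$ is uniformly integrable as $n$ varies. Consequently, *a sequence that is bounded by $cG_1$ and converges in probability also converges in $L^2$.*

### A.2 The information and the residuals

Let $y(t)=P(X\ge t)$, so that $y(X_1)>0$ almost surely. Conditionally on subject 1, the law of large numbers gives $m_1/n\to y(X_1)$ and $S^{(r)}(X_1)\to s^{(r)}(X_1)$, where $s^{(0)}(X_1)>0$. By exchangeability and bounded convergence,
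$$\rho_n=n^{-1}\sum_j\Big\{|S^{(0)}-s^{(0)}|+\sum_{r=1}^2\Big|\frac{S^{(r)}}{S^{(0)}}-\frac{s^{(r)}}{s^{(0)}}\Big|\Big\}(X_j)$$
has mean tending to zero.

Now $\hat A(\beta^*)$ is within $c\rho_n$ of an average of bounded iid matrices with mean $A$. The derivatives of $\hat A(\beta)$ are averages of third central moments of bounded covariates, so $|\hat A(\beta)-\hat A(\beta^*)|\le c|\beta-\beta^*|$. This proves (b).

Only times $X_j\le X_1$ contribute to the sum in $W_1$. At these times $S^{(0)}\ge m_1/(cn)$ and $s^{(0)}\ge y(X_1)/c$. Replacing $S^{(0)}$ and $\bar Z$ by $s^{(0)}$ and $\bar z$ therefore changes that sum by at most $c\rho_nn/\{m_1y(X_1)\}=o_p(1)$. After the replacement, the sum converges to the integral in $w_1$, by the law of large numbers conditional on subject 1. Since also $\bar Z(X_1)\to\bar z(X_1)$, we have $W_1\to w_1$ in probability. By (8),
$$W_1\to w_1\quad\text{in }L^2.\tag{10}$$
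In particular $B$ is finite. Moreover $Ew_1=0$: the first term of $w_1$ has mean zero by (3), and the second by Fubini's theorem and the definition of $\bar z$.

### A.3 The score

We show that $T=U-\sum_iw_i$ is $o_p(n^{1/2})$ by bounding its variance and its mean. A subscript $-i$ means that subject $i$ is deleted.

At each $X_j$ with $j\ne1$ we have $\bar Z=\pi_1Z_1+(1-\pi_1)\bar Z_{-1}$, so
$$\bar Z-\bar Z_{-1}=\pi_1(Z_1-\bar Z)+\pi_1^2(Z_1-\bar Z_{-1}).$$
Summing over failures, and using $m_j\ge m_1$ for $X_j\le X_1$, we obtain
$$|U-U_{-1}-W_1|\le2K\Big\{\pi_1(X_1)+\sum_{j\ne1}\pi_1(X_j)^2\Big\}\le cG_1/m_1.$$
The right side tends to zero in probability, and hence in $L^2$. By (7) and (10),
$$E|T-ET|^2\le nE|U-U_{-1}-w_1|^2=o(n).$$

For the mean, (3) gives $ET=-nE[\delta_1\{\bar Z(X_1)-\bar z(X_1)\}]$. Condition on subject 1 and on the set $R_1$, and put $t=X_1$. The other members of $R_1$ are then iid draws from the population with $X\ge t$. Let $\bar a$ and $\bar b$ be the averages over $R_1$ of
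$$a_j=e^{\beta^{*T}Z_j(t)},\qquad b_j=a_j\{Z_j(t)-\bar z(t)\}.$$
These variables are bounded, and $a_j\ge1/c$. For $j\ne1$ their conditional means are $\mu=s^{(0)}(t)/y(t)$ and $0$. Thus the conditional means of $\bar b$, $|\bar b|^2$ and $(\bar a-\mu)^2$ are all at most $c/m_1$ in norm. By the Cauchy–Schwarz inequality, so is the conditional mean of
$$\bar Z(t)-\bar z(t)=\frac{\bar b}{\bar a}=\frac{\bar b}{\mu}-\frac{\bar b(\bar a-\mu)}{\mu\bar a}.$$
Hence $|ET|\le cnE(1/m_1)\le c(1+\log n)$ by (9). So $T=o_p(n^{1/2})$, and the central limit theorem gives
$$n^{-1/2}U(\beta^*)\to N(0,B).\tag{11}$$

### A.4 The estimator and the sandwich matrix

By Taylor's theorem, (b) and (11), uniformly over $|h|=n^{-1/3}$,
$$l(\beta^*+h)-l(\beta^*)\le O_p(n^{1/6})-\tfrac12n^{1/3}\{\lambda_{\min}(A)-o_p(1)\}.$$
With probability tending to one, the right side is negative and $\hat A$ is positive definite on the enclosed ball. The concave function $l$ then has a unique maximizer $\hat\beta$, which lies inside that ball. Since $U(\hat\beta)=0$,
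$$n^{-1/2}U(\beta^*)=\Big\{\int_0^1\hat A\big(\beta^*+u(\hat\beta-\beta^*)\big)\,du\Big\}\,n^{1/2}(\hat\beta-\beta^*),$$
and (a) follows from (b) and (11).

By (10) and exchangeability, $\hat B(\beta^*)-n^{-1}\sum_iw_i^{\otimes2}\to0$ in $L^1$, so $\hat B(\beta^*)\to B$ in probability. When $|\hat\beta-\beta^*|\le1$, (8) and (9) give
$$|\hat B(\hat\beta)-\hat B(\beta^*)|\le c|\hat\beta-\beta^*|\,n^{-1}\sum_iG_i^2\le c|\hat\beta-\beta^*|.$$
With (a) and (b), this proves (c). ∎
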